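# Each Induction Head Is Worth One N-Gram Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An induction head can spread its attention over exact and partial context matches, and so smooth across $n$-gram orders. We determine what this smoothing achieves in long contexts. For a source drawn from a hierarchical Dirichlet prior of unbounded depth, the optimal excess loss after $T$ tokens decays with an exponent $\gamma_*$ given by the source's Rényi entropies. We prove that a positional copy layer, $H$ attention heads with arbitrary weights, and a Lipschitz readout always miss this exponent by at least $c/H^2$. For soft context matching we find the best exponent exactly, for every $H$. It equals that of a classical smoother restricted to $H$ orders, and its deficit is asymptotic to $C/H^2$ with an explicit constant. In contrast, a single head attains $\gamma_*$ once a nonlinear gate acts on its query.

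## 1 Introduction

Induction heads predict by finding earlier occurrences of the current context and copying what followed (Olsson et al., 2022). On Markov chains they compute $n$-gram statistics (Edelman et al., 2024; Nichani et al., 2024), and two single-head layers can do so for any prescribed order (Ekbote et al., 2025).

D'Angelo et al. (2026) showed that at finite attention scale one head mixes all orders, while a beginning-of-sequence (BOS) token supplies pseudo-counts. On order-two chains with a hierarchical Dirichlet prior, their construction performs as well as trained transformers. They leave its optimal parameters open.

At a fixed order, every context eventually becomes frequent and smoothing ceases to matter. When the hierarchy has unbounded depth, some informative contexts are rare at every length, and smoothing can affect the exponent of the learning curve. We therefore ask:

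*Can induction heads smooth well enough to attain the optimal in-context scaling law?*

**Contributions.** No fixed number of heads can, and we quantify the shortfall.

- **A lower bound for all attention weights.** We identify the optimal exponent $\gamma_*$. Every $H$-head circuit has exponent at most $\gamma_*-c/H^2$, whatever its attention matrices, positional biases and values (Theorem 3.1).
- **One gated head is optimal.** A head whose lag weights depend nonlinearly on the query attains $\gamma_*$ without knowing the task (Theorem 3.1).
- **An exact solution of soft context matching.** At the level of exponents, $H$ soft heads are equivalent to $H$ hard $n$-gram orders. This gives the best exponent, weights attaining it, and the sharp constant in the $H^{-2}$ law (Theorem 4.1 and Corollary 4.2).
- **Population loss.** Averaged over the whole prior, one head has the Bayes exponent, because the hardest tasks dominate. Removing an arbitrarily small fraction of tasks exposes a polynomial gap (Corollary 4.3).

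## 2 Preliminaries

The vocabulary is $V=\{1,\dots,q\}$ with $q\ge2$. Words and infinite pasts list the most recent token first, and $u^\ell=(u_1,\dots,u_\ell)$. A *predictor* $f$ maps $x_1,\dots,x_T$ to a distribution on $V$, for each $T$ in an infinite set of lengths. It does not depend on the sampled task.

### 2.1 Transformer Circuits

Consider a disentangled transformer whose first layer attends by relative position to the last $k$ tokens. Its residual stream is linear in their one-hot vectors, so its second-layer scores are bilinear in them. The following class covers such models.

**Definition 2.1 ($H$-head circuit).** Let $u_r=x_{T+1-r}$ for $1\le r\le k+1$ be the query. Each head gives BOS a score $\kappa(u)$, and gives key $s\in[k+1,T]$ the score
$$p_s+\sum_{j=0}^k h_j^u(x_{s-j}),\qquad h_j^u(m)=\sum_{r=1}^{k+1}A_{rj}(u_r,m).\tag{1}$$
Its output is the softmax average of values in the unit ball of a normed space. BOS has a fixed value, and the value of key $s$ is any function of $(x_s,\dots,x_{s-k})$. The prediction is $F(u,o_1,\dots,o_H)$, where $o_i$ are the head outputs and
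$$\|F(u,o)-F(u,o')\|_1\le K\sum_i\|o_i-o_i'\|.$$
The number $H$ is fixed. Everything else may depend on $T$, subject only to $k,K\le T^{o(1)}$.

A head is *soft context-matching* if $h_j^u(m)=\beta_j\mathbb I\{m=u_j\}$ for $1\le j\le k$ and $h_0^u=0$, with arbitrary real lag weights $\beta_j$. The estimator of D'Angelo et al. is one such head with a linear readout. A *gated* head also lets the $\beta_j$ depend on $u$. It needs a token-wise nonlinearity before the second layer, so it lies outside Definition 2.1.

### 2.2 In-Context Learning of Hierarchical Sources

**Task prior.** Fix $a,\eta>0$. A task $\boldsymbol\pi$ assigns a next-token law to every finite word:
$$\pi_{()}\sim\mathrm{Dirichlet}(\eta\mathbf 1),\qquad \pi_w\sim\mathrm{Dirichlet}\big(\eta e^{a\ell}\,\pi_{w^{\ell-1}}\big)\quad(w\in V^\ell),$$
independently given the parents. Write $\mathrm{hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Let $B$ be the smallest number such that
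$$\mathrm{hel}(\pi_{u^{\ell'}},\pi_{u^\ell})\le B\sqrt{\ell+1}\,e^{-a\ell/2}\qquad\text{for all }u\text{ and }\ell'\ge\ell.\tag{2}$$

**Lemma 2.2 (The prior).**

1. $\mathbb EB^2<\infty$. Hence $g(\cdot\mid u)=\lim_\ell\pi_{u^\ell}$ exists almost surely.
2. For each positive distribution $p$ and $\varepsilon>0$, with positive probability every row is within $\varepsilon$ of $p$.
3. Let $\ell\to\infty$ and $b-\ell\to\infty$, where $b=\infty$ is allowed. Given the parent $\pi_{u^{\ell-1}}$, the probability that $\pi_{u^b}(1)$ lies in a given interval of length $o(e^{-a\ell/2})$ tends to zero. This is uniform over intervals and over parents bounded below by a fixed positive constant.

The proof is in Appendix C. Let $\Omega_M$ be the event that $B\le M$ and all entries of all rows are at least $1/M$. We condition the prior on $\Omega=\bigcup_M\Omega_M$, which has positive probability. "Almost every task" refers to this law.

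**The source.** On $\Omega_M$, $\log g$ is Hölder continuous, so $g$ has a unique stationary law $\mu$ (Walters, 1975). Multiplying transition probabilities and using (2) gives two distortion bounds, with constants depending only on $M,a,q$.

- **(D1)** Given any past, the next $|w|$ tokens spell $w$ with probability $\asymp\mu(w)$.
- **(D2)** Changing one token of $w$ changes $\mu(w)$ by at most a constant factor.

Both also hold for the truncated kernels $u\mapsto\pi_{u^n}$. Define
$$\Lambda(\theta)=\lim_{\ell\to\infty}\frac1\ell\log\sum_{w\in V^\ell}\mu(w)^{1-\theta},\qquad I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta).$$
By (D1), the sum is $\asymp e^{\ell\Lambda(\theta)}$ for bounded $\theta$. We have $\Lambda(0)=0$, $\Lambda(1)=\log q$ and $\Lambda'>0$. Also, $\Lambda$ depends continuously on $\log g$ in the supremum norm.

The function $\Lambda$ is the pressure of $(1-\theta)\log g$. It is therefore real-analytic, and $\Lambda''>0$ everywhere unless $\log g$ is cohomologous to a constant (Parry and Pollicott, 1990, Chapter 4). That exception forces $g\equiv1/q$, which has probability zero by Lemma 2.2(3).

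**Scaling exponents.** The excess cross-entropy of $f$ on a task, and its exponent, are
$$\mathcal R_T(f)=\mathbb E_\mu\,\mathrm{KL}\big(g(\cdot\mid x_T,x_{T-1},\dots)\,\|\,f(x_1,\dots,x_T)\big),\qquad \gamma(f)=\liminf_T\frac{-\log\mathcal R_T(f)}{\log T}.$$

## 3 Scaling Laws for Attention Circuits

### 3.1 Main Result

Let $\gamma_*\in(0,1)$ be the unique solution of
$$\Lambda(\gamma_*)=a(1-\gamma_*).\tag{3}$$

**Theorem 3.1 (Finitely many heads miss the optimal exponent).**

1. Every predictor, including the Bayes predictor, has $\gamma(f)\le\gamma_*$ on almost every task.
2. There is a task-dependent constant $c>0$ such that, for every $H$ and every $H$-head circuit $f$,
$$\gamma(f)\le\gamma_*-\frac{c}{H^2}\qquad\text{on almost every task.}$$
3. One gated head with window $\lceil\log^3T\rceil$ has $\gamma(f)=\gamma_*$ on almost every task.

The idea behind part 2 is as follows. To detect a change in the row $\pi_w$, a head must attend to occurrences of $w$, and it must not discard too many of them by matching further tokens. A bilinear head cannot meet both requirements at two different orders. Among $H+1$ nearly critical orders, one is therefore left without a head.

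### 3.2 Proof of Theorem 3.1

It suffices to work on $\Omega_M$ for fixed $M$. Probabilities over tasks in this proof use the unconditioned prior.

#### 3.2.1 Blind Queries

Set $b=\max(k+1,\lceil\log^2T\rceil)$, taking $k=0$ for a general predictor. Split the input into its last $b$ tokens $u$, which we now call the query, and the history $X$. Let $Q_{\boldsymbol\pi}$ be the law of a history generated by the order-$b$ kernel $(\pi_v)_{v\in V^b}$ from a fixed past. Since $Te^{-ab/4}\to0$, (D1) gives
$$\mu(u,X)\asymp\mu(u)\,Q_{\boldsymbol\pi}(X).\tag{4}$$

For fixed $y>0$, put
$$\ell=\lfloor y\log T\rfloor,\qquad w=u^\ell,\qquad \tau=e^{-a\ell/2}/\log T.$$
A *variant* of $\boldsymbol\pi$ is a task $\boldsymbol\pi'\in\Omega_M$ that agrees with it outside the subtree rooted at $w$. By (2), corresponding rows differ in $\ell_1$ by at most $\xi=C\sqrt\ell\,e^{-a\ell/2}$.

Call $u$ *blind* if, for every variant, some coupling of $X\sim Q_{\boldsymbol\pi}$ and $X'\sim Q_{\boldsymbol\pi'}$ has $\|f(X,u)-f(X',u)\|_1\le\tau$ with probability at least $3/4$.

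We sample queries from a tilted law. For $\theta\in[0,1]$ and deterministic integers $L$ with $L/\log T\to z\ge0$, let
$$\nu(u)\propto\mu(u)\,\mu(u^L)^{-\theta},\qquad u\in V^b.$$
By Chernoff's bound and differentiability of $\Lambda$, with $\nu$-probability tending to one,
$$\mu(u^L)=T^{-z\Lambda'(\theta)+o(1)},\qquad \mu(u)/\nu(u)=T^{-zI(\theta)+o(1)}.\tag{5}$$
By (D2), there is $c_0=c_0(M,a,q)>0$ such that, under $\mu$ or $\nu$, each token takes each value with probability at least $c_0$ given any other tokens.

**Lemma 3.2 (Blind queries cost loss).** Every infinite set of lengths has an infinite subset with the following property. For almost every task in $\Omega_M$, if $\nu(\mathrm{blind})$ does not tend to zero along the subset, then $\gamma(f)\le ay+zI(\theta)$.

*Proof.* Call $u$ *accurate* if $|f(X,u)(1)-\pi_u(1)|\le\tau$ with $Q_{\boldsymbol\pi}$-probability at least $3/4$. Fix $u$, and let $G_u$ be the event that the task lies in $\Omega_M$ and $u$ is both blind and accurate.

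Condition on the rows outside the subtree at $w$, and draw that subtree twice independently. If both tasks satisfy $G_u$, the coupling gives $|\pi_u(1)-\pi_u'(1)|\le3\tau$. By Lemma 2.2(3), the square of the conditional probability of $G_u$ is therefore $o(1)$, uniformly.

Define $\bar\nu$ like $\nu$, but from the kernel truncated at depth $\ell-1$. It depends on none of the resampled subtrees, and $\nu\asymp\bar\nu$ on $\Omega_M$ because $b\xi\to0$. Hence $\mathbb E\sum_u\nu(u)\mathbb I_{G_u}\to0$. Pass to a subset of lengths along which the sum tends to zero almost surely.

If $\nu(\mathrm{blind})\not\to0$, then infinitely often the inaccurate queries have $\nu$-mass bounded below. By (5) their $\mu$-mass is at least $T^{-zI(\theta)-o(1)}$. On pasts extending $u$, the kernel $g$ differs from $\pi_u$ by $o(\tau)$. Pinsker's inequality and (4) now give $\mathcal R_T\ge\tau^2T^{-zI(\theta)-o(1)}$ at these lengths. ∎

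#### 3.2.2 Arbitrary Predictors

Define
$$Y(\theta)=\frac1{a+\Lambda'(\theta)},\qquad \Phi(\theta)=Y(\theta)\big(a+I(\theta)\big).$$
Then $Y'<0$ and $\Phi'=Y^2\Lambda''\cdot\big(\Lambda-a(1-\theta)\big)$. By (3),
$$\Phi(\gamma_*)=\gamma_*,\qquad\Phi'(\gamma_*)=0.\tag{6}$$

Take rational $\theta$ and $y$, and set $L=\ell$. The chain rule and (D1) give
$$\mathrm{KL}(Q_{\boldsymbol\pi}\|Q_{\boldsymbol\pi'})\le C\xi^2\big(\ell+T\mu(w)\big).$$
If $y>Y(\theta)$, this tends to zero on the queries satisfying (5), so these queries are blind. Lemma 3.2 gives $\gamma(f)\le y(a+I(\theta))$. Letting $y\downarrow Y(\theta)$ and $\theta\to\gamma_*$ proves part 1.

#### 3.2.3 What a Head Can Detect

Fix a query $u$ and a small $\delta>0$. Set $d=\lceil\delta\log T\rceil$ and $R=b^2+2b$. The *window* of key $s$ is $v=(v_0,\dots,v_{2R})$, where $v_j=x_{s-j}$. Put $h_j^u=0$ for $j>k$. For $0\le j<R$, let $O_j$ be the set of windows with $v_{j+r}=u_r$ for all $1\le r\le\ell$.

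For a given head:

- A token $m$ is *penalized* at lag $j$ if $h_j^u(m)<\max h_j^u-1/\delta$.
- An index $r\le\ell$ is *pinned* at offset $j$ if every token except $u_r$ is penalized at lag $j+r$.
- An offset $j$ is *aligned* if fewer than $d$ indices are unpinned.

When $d<\ell$, every aligned offset is less than $k$.

**Proposition 3.3 (Blindness).** Let $0<\rho<ay\le2$, and let $\delta$ be small in terms of $M,a,q,\rho$. Suppose that for every head and every aligned offset $j$ there is a set $D\subseteq[0,b]$ of at most $(2/a)\log T$ lags such that
$$T\,\mu\{v\in O_j:\ v\text{ has fewer than }d\text{ penalized tokens on }D\}\le e^{a\ell}T^{-\rho}.\tag{7}$$
Then $u$ is blind for all large $T$, uniformly in $u$.

*Proof.* **Step 1: a small exceptional set.** Let $\lambda$ be counting measure on the keys $2R<s\le T-b$, times $\mu$ on windows. For one head, let $W(s,v)$ be the exponential of the score (1). Choose $W_*>0$ with
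$$\lambda(W>W_*)\le T^\delta\le\lambda(W\ge W_*).$$
Set $\mathcal T=\{W>W_*\}$ and $\tilde Z=\int\min(W,W_*)\,d\lambda\ge W_*T^\delta$.

We will use the following count. The size of a Hamming ball of radius $2d$ on $(2/a)\log T$ lags, multiplied by the distortion factor $C^{2d}$ from (D2), is at most $T^{\epsilon(\delta)}$. Here $\epsilon(\delta)\to0$ as $\delta\to0$. Take $\delta<\rho/a$ with $\epsilon(\delta)+\delta\le\min(\rho,1)/2$.

*Suppose $j$ is not aligned.* At each of $d$ unpinned indices $r$, choose an unpenalized token other than $u_r$. In a window of $O_j\setminus\mathcal T$, substitute any subset of these tokens. All the resulting pairs $(s,v)$ are distinct. Each substitution costs at most a factor $C$ in measure and $e^{1/\delta}$ in truncated weight. Summing over subsets gives
$$\tilde Z\ge(1+e^{-1/\delta}/C)^d\int_{O_j\setminus\mathcal T}W\,d\lambda.$$

*Suppose $j$ is aligned.* Let $S_1$ consist of the pairs whose window belongs to the set in (7). Let $S_2$ consist of the pairs that can be moved into $\mathcal T$ by at most $d$ changes on $D$. For a pair in $O_j\setminus(S_1\cup S_2)$, replace its first $d$ penalized tokens on $D$ by maximizers. The new weight is at most $W_*$, and exceeds the old weight by a factor at least $e^{d/\delta}\ge T$. Counting preimages gives
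$$\int_{O_j\setminus(S_1\cup S_2)}W\,d\lambda\le T^{\epsilon(\delta)-1}\tilde Z.$$
Moreover, $\lambda(S_2)\le T^{\epsilon(\delta)+\delta}$.

Let $S$ be the union of all the sets $\mathcal T,S_1,S_2$, over heads and offsets. Membership in $S$ depends only on $s$ and on lags up to $2b$. For some $c'>0$, every head and every $j$,
$$\xi^2(1+\lambda(S))\le T^{-\rho/2+o(1)},\qquad\int_{O_j\setminus S}W\,d\lambda\le T^{-c'}\tilde Z.\tag{8}$$

**Step 2: independent sites.** Fix a variant $\boldsymbol\pi'$. For $0\le i\le R$, let hybrid $i$ use the order-$b$ kernel of $\boldsymbol\pi'$ at times $t$ with $t\bmod R<i$, and that of $\boldsymbol\pi$ otherwise. Since $R\xi\to0$, under any hybrid a window has law $\asymp\mu$ given the tokens before it. We couple two consecutive hybrids. They differ at the times in one residue class, which we call *sites*.

Generate the other tokens from independent uniform variables $U_t$, following Comets et al. (2002). For a kernel $P$ and a past $v$, let $\underline P_n(m)$ be the minimum of $P(m\mid v')$ over pasts $v'$ sharing the last $n$ tokens of $v$, and set $\underline P_{-1}=0$. Partition $[0,1)$ into intervals of lengths $\underline P_n(m)-\underline P_{n-1}(m)$, ordered by $n\le b$ and then by $m$. Output the label $m$ of the interval containing $U_t$.

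If $U_t<\omega_n:=\max(1/M,\,1-Ce^{-an/4})$, the output depends only on $U_t$ and the last $n$ tokens. Call $b$ consecutive uniforms a *reset* if they lie below $\omega_0,\dots,\omega_{b-1}$ respectively. A reset determines $b$ consecutive tokens regardless of the past. Its probability $\prod_n\omega_n$ is bounded below. Hence, with probability $1-Te^{-cb}$, every site $t\le T$ is followed by a reset within $b^2$ steps.

Condition on non-site uniforms with this property, and call them the *environment*. The environment determines the $2b$ tokens before each site. So the site tokens are conditionally independent, with laws $P_t$ and $P'_t$ in the two hybrids satisfying
$$\|P_t-P_t'\|_1\le\xi\,\mathbb I\{w\text{ precedes }t\}.$$
The token at site $t$ affects only the keys in $[t,t+R)$. Their weights, values and membership in $S$ depend on no other site.

**Step 3: the coupling.** Call a site $t$ *protected* if $t\le2R$, or $t>T-3R$, or some value of $x_t$ puts a key of $[t,t+R)$ into $S$. Each value has probability at least $1/M$. The expected number of protected sites is therefore $O(1+\lambda(S))$.

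Each site contributes at most $M\xi^2$ in KL divergence. By Pinsker's inequality and (8), we can make all protected tokens agree with probability $1-T^{-\rho/4+o(1)}$. Couple the remaining sites independently and maximally.

Fix a head, and let $J$ be the total weight, in both histories, of the keys in $[t,t+R)$ over all unprotected sites $t$ that disagree. These keys lie outside $S$, and key $t+j$ has its window in $O_j$. Given the environment, such a site disagrees with probability at most $\xi$. Its largest possible total weight is at most $M$ times its expected total weight. Consequently
$$\mathbb EJ\le C\xi\sum_{j<R}\int_{O_j\setminus S}W\,d\lambda\le C\xi R\,T^{-c'}\tilde Z.$$

Let $Z$ be the softmax denominator in the first history. Some residue class of keys modulo $2R+1$ carries a fraction at least $1/(2R+1)$ of $\tilde Z$. Its windows are disjoint. Their truncated weights lie in $[0,W_*]$, and their conditional means have deterministic lower bounds summing to at least $c\tilde Z/R$. Chernoff's bound gives $Z\ge c\tilde Z/(2R)$, except with probability $\exp(-cT^\delta/(8R))$.

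When the protected tokens agree, the two head outputs differ by at most $2J/Z$. By Markov's inequality, this exceeds $\xi T^{-c'/2}$ with polynomially small probability. Finally, glue the $R$ couplings together. Since $R,K\le T^{o(1)}$, with probability tending to one the predictions differ by at most $KHR\,\xi T^{-c'/2}\le\tau$. ∎

#### 3.2.4 A Head Serves Only One Order

We use an observation about two independent tilted queries $u,u'$. Fix a set $J$ of indices, and reveal all the unordered pairs $\{u_r,u_r'\}$. Then:

$(\ast)$ *Any guess of $(u_r)_{r\in J}$ based on these pairs makes at least $c_1|J|$ errors, except with probability $2e^{-c_1|J|}$. Here $c_1=c_1(M,a,q)\in(0,1)$.*

Indeed, each event $u_r\ne u_r'$ has probability at least $c_0$ given the other coordinates. By (D2), each orientation of an unequal pair has probability bounded below, given all the pairs and the other orientations. Two Chernoff bounds prove $(\ast)$.

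Fix a rational $\Delta>0$, and put
$$n=\lceil c_1\Delta(\log T)/4\rceil,\qquad\zeta=c_0c_1\Delta/128.$$
Take rational $\theta_0,\dots,\theta_H\in[0,1]$, and rational $y_0,\dots,y_H\in(\zeta/a,1/a]$ with $y_i-y_{i+1}\ge\Delta$. Let $\ell_i=\lfloor y_i\log T\rfloor$, and let $\nu_i$ be the tilt by $\theta_i$ with $L=\ell_i$. Choose $\delta$ small enough for Proposition 3.3 with $\rho=\zeta$, and so that $d\le c_0n/2$.

Call a lag *active* if some token is penalized there. A head *serves* $(u,\ell)$ if it has an aligned offset $j$ with fewer than $n$ active lags outside $[j+1,j+\ell]$.

Draw one query from each $\nu_i$, independently. Suppose one head serves two of them, say $(u,\ell)$ and $(u',\ell')$ with $\ell>\ell'$, at offsets $j$ and $j'$. The set
$$J=\{r\le\ell:\ j+r\notin[j'+1,j'+\ell']\}$$
has at least $\Delta\log T-1$ elements. For all but fewer than $d+n<c_1|J|$ of them, $r$ is pinned for $u$ and lag $j+r$ is inactive for $u'$. At such an index, $u_r$ is the unique maximizer of
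$$h_{j+r}^u+h_{j+r}^{u'}.$$
By (1), this sum depends only on the unordered pairs. So $(\ast)$ shows that the event has polynomially small probability. A union bound over heads, pairs of queries and the $k^2$ pairs of offsets shows that, with probability tending to one, no head serves two queries. There are $H+1$ queries, and hence
$$\sum_{i=0}^H\nu_i\{u:\text{no head serves }(u,\ell_i)\}\ge1-o(1).$$

Consider a query that no head serves. For each aligned offset, let $D$ consist of $n$ active lags outside $[j+1,j+\ell]$. By Chernoff's bound, the left side of (7) is at most
$$T\mu(w)e^{-c_0n/8}\le T^{1-4\zeta}\mu(w).$$
If $y_i>(1-3\zeta)Y(\theta_i)$, then (5) implies (7). When this holds for all $i$, Proposition 3.3 and Lemma 3.2, applied along nested subsets of lengths, give
$$\gamma(f)\le\max_i\ y_i\big(a+I(\theta_i)\big).\tag{9}$$

Almost surely, (9) holds for all admissible rational choices at once, so we may now adapt them to the task. For $H\Delta$ small, choose the $\theta_i$ within $O(H\Delta)$ of $\gamma_*$ with $Y(\theta_i)-Y(\theta_{i+1})\ge3\Delta$. Choose $y_i$ sufficiently close to $(1-2\zeta)Y(\theta_i)$. By (6) and (9),
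$$\gamma(f)\le(1-\zeta)\big(\gamma_*+O(H^2\Delta^2)\big).$$
The constants do not depend on $H$ or $f$, and $\zeta$ is proportional to $\Delta$. Taking $\Delta$ to be a small multiple of $H^{-2}$ proves part 2.

#### 3.2.5 The Gated Head

Let $N_w(m)$ count the keys $s\in[k+1,T]$ that are preceded by $w$ and have $x_s=m$. Put $N_w=\sum_mN_w(m)$. The next lemma is proved in Appendix C.

**Lemma 3.4 (Counts).** Let $k\le T/2$, and let $u$ be the past at time $T$. Put $P=C(1+B^2)\log T$, where $C$ depends only on $a,q$. With probability at least $1-T^{-2}$, every $w=u^\ell$ with $\ell\le\min(k,(\log T)/a)$ and $N_w\ge1$ satisfies
$$\mathrm{hel}^2\big(g(\cdot\mid u),\,N_w(\cdot)/N_w\big)\le P\big(e^{-a\ell}+1/N_w\big).$$
Moreover, every word $w$ with $|w|\le k$ satisfies
$$\mathbb E_\mu\frac{\mathbb I\{u^{|w|}=w\}}{1+N_w}\le\frac{C\log T}{T}.$$

We also use the following inequality (Yang and Barron, 1998):
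$$\mathrm{KL}(p\|p')\le\big(2+\log(1/\min p')\big)\,\mathrm{hel}^2(p,p').\tag{10}$$

Set $k=\lceil\log^3T\rceil$ and $n=\lceil\log\log\log T\rceil$. From the query window alone, compute the add-one estimate $\hat g$ of order $n$. By the Chernoff and Azuma inequalities, the following holds with probability $1-O(T^{-2})$. Every word of length $n$ occurs at least $k^{4/5}$ times, and every transition count is within $k^{3/4}$ of its sum of conditional probabilities. On this event $\hat g/g\to1$ uniformly. Therefore
$$\hat\mu(u^\ell):=\prod_{r\le\ell}\hat g(u_r\mid u_{r+1},\dots,u_{r+n})=\mu(u^\ell)\,T^{o(1)}\qquad\text{for }\ell\le1+(\log T)/a.$$

Let $\hat L$ be the largest $\ell\le(\log T)/a$ with $T\hat\mu(u^\ell)\ge e^{a\ell}$. By maximality, $w=u^{\hat L}$ belongs to a deterministic set $\mathcal W$ of words with $T\mu(w)e^{-a|w|}=T^{o(1)}$.

Use the lag weights $\beta_r=\beta\,\mathbb I\{r\le\hat L\}$, the BOS score $\beta\hat L$, and a uniform BOS value. As $\beta\to\infty$, the output tends to $(N_w(\cdot)+1/q)/(N_w+1)$. For each $T$, a large finite $\beta$ changes all log-probabilities by at most $1/T$. Lemma 3.4, convexity of $\mathrm{hel}^2$ and (10) give
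$$\begin{aligned}\mathcal R_T&\le T^{o(1)}\Big[\frac1T+\sum_{w\in\mathcal W}\Big(\mu(w)e^{-a|w|}+\frac1T\Big)\Big]\\&\le T^{-\gamma_*+o(1)}\sum_{\ell\le(\log T)/a}\ \sum_{w\in V^\ell}\big(\mu(w)e^{-a\ell}\big)^{1-\gamma_*}.\end{aligned}$$
By (3), each inner sum is $O(1)$. Thus $\mathcal R_T\le T^{-\gamma_*+o(1)}$, uniformly on $\Omega_M$. Together with part 1, this proves part 3. ∎

## 4 Relation to Classical Smoothing

For soft context matching, the exponent can be computed exactly. Proofs for this section are in Appendix D.

### 4.1 One Order per Head

A *ladder* is a vector $\mathbf z$ with $0=z_0\le z_1\le\dots\le z_H\le1/a$. Its smoother applies the recursive Dirichlet rule of MacKay and Peto (1995) at the $H$ orders $L_i=\lfloor z_i\log T\rfloor$. Starting from a uniform $\hat p_0$, it computes
$$\hat p_i=\frac{N_{u^{L_i}}(\cdot)+\alpha_i\,\hat p_{i-1}}{N_{u^{L_i}}+\alpha_i},\qquad\alpha_i=e^{aL_{i-1}},\tag{11}$$
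and predicts $\hat p_H$. Define
$$\psi(z,z')=\max_{0\le\theta\le1}\big\{(1-\theta)az+\theta-z'\Lambda(\theta)\big\},\qquad\Gamma(\mathbf z)=\min\Big\{az_H,\ \min_{1\le i\le H}\psi(z_{i-1},z_i)\Big\}.$$

**Theorem 4.1 (Soft heads reduce to hard orders).**

1. For each ladder $\mathbf z$, a circuit with $H$ soft context-matching heads implements (11) to arbitrary accuracy and has exponent $\Gamma(\mathbf z)$ on almost every task.
2. For each circuit $f$ with $H$ soft context-matching heads, there is a single deterministic ladder $\mathbf z$ such that $\gamma(f)\le\Gamma(\mathbf z)$ on almost every task.

Thus finite attention scale and non-contiguous matches give no gain in the exponent. The best exponent available on a given task is
$$\gamma_H=\max_{\mathbf z}\Gamma(\mathbf z),\qquad\text{and in particular}\qquad\gamma_1=\max_{0\le\theta\le1}\frac{a\theta}{a+\Lambda(\theta)}.$$

### 4.2 The Value of Additional Heads

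**Corollary 4.2 (Inverse-square law).** On almost every task, $\gamma_1<\gamma_2<\dots<\gamma_*$, and
$$\lim_{H\to\infty}H^2(\gamma_*-\gamma_H)=\frac{2\pi^2\,\Lambda(\gamma_*)^2\,\Lambda''(\gamma_*)}{\big(a+\Lambda'(\gamma_*)\big)^3},\qquad\pi=3.14\ldots$$

So the order $H^{-2}$ in Theorem 3.1 is sharp. The factor $\Lambda''$ is the variance rate of the log-frequency of a context under the tilted law. The deficit arises because contexts of equal length have exponentially different frequencies.

For example, take $a=1/2$ and tasks near the memoryless source $(0.9,0.1)$. Then $\gamma_1\approx0.42$ and $\gamma_*\approx0.51$.

### 4.3 Population Loss

The *population exponent* is defined like $\gamma(f)$, with $\mathcal R_T$ averaged over tasks. Put $\bar\gamma=a/(a+\log q)$.

**Corollary 4.3 (Averaging can hide the gap).**

1. The Bayes population exponent is $\bar\gamma$. One hard head of order $\lfloor(\log T)/(a+\log q)\rfloor$ attains it.
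2. Any circuit with one soft context-matching head that attains it has $\gamma(f)\le\bar\gamma<\gamma_*$ on almost every task.
3. For every $\varepsilon>0$ there are $c>0$ and an event of probability at least $1-\varepsilon$ with the following property. Under the prior conditioned on that event, every $H$-head circuit has population exponent at least $c/H^2$ below that of the Bayes predictor.

## 5 Conclusions

A soft induction head mixes all $n$-gram orders, yet it scales no better than a single order. Parallel heads approach the optimal exponent at rate $H^{-2}$, and no choice of attention matrices improves that rate. Optimal scaling requires the order to depend on the rarity of the query. One gate before the attention layer achieves this, while a Lipschitz readout after finitely many heads cannot.

## A Overview and Limitations

Appendix B discusses related work. Appendix C proves Lemmas 2.2 and 3.4. Appendix D proves the results of Section 4.

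**Limitations.** The results concern exponents for a fixed vocabulary and uniformly positive sources. They do not determine the optimal weights at a fixed order and finite length, and they do not address training dynamics. The constant in Corollary 4.2 is specific to soft context matching.

Some restriction on both the first layer and the readout is necessary. The gated head shows this for the first layer. For the readout, one uniform head with one-hot window values determines all counts, so an unrestricted readout could imitate the gated head.

## B Related Work

**Transformers on Markov data.** The closest work is D'Angelo et al. (2026), from which we take the soft context-matching estimator, the BOS construction and the prior. Rajaraman et al. (2024) and Ekbote et al. (2025) represent estimators of a prescribed order. Sanford et al. (2024) prove a size lower bound for one-layer induction. Our bound is statistical: the circuits can represent any $H$ orders and still learn at a suboptimal rate.

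**Adaptive order.** Zhou et al. (2026) implement context-tree weighting with depth growing in the maximal order, and observe that attention-only models perform worse. Feder and Urbanke (2026) measure gaps between shallow transformers and Bayes predictors on sources with shared structure. Theorem 3.1 proves a gap of this kind and gives its size.

**Classical ideas used here.** Choosing the resolution locally is standard in context modelling (Rissanen, 1983) and regression (Gaïffas, 2007; Kpotufe, 2011). Equation (3) has the form of the pressure equation for quantization dimension (Lindsay and Mauldin, 2002). Lemma 3.2 is a two-point argument in the style of Le Cam. Observation $(\ast)$ is in the spirit of converses for the adder channel (Kasami and Lin, 1976). The constant in Corollary 4.2 comes from the slow passage near a tangent fixed point studied by Pomeau and Manneville (1980).

## C Proofs for the Prior and the Counts

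Let $G$ be a binomial or unit-scale gamma variable. Then $|G-\mathbb EG|\le\sqrt{2s\,\mathbb EG}+s$ with probability at least $1-2e^{-s}$ (Boucheron et al., 2013, Chapter 2). Treating the cases $\mathbb EG\ge s$ and $\mathbb EG<s$ separately gives
$$\mathbb P\big(|\sqrt G-\sqrt{\mathbb EG}|>3\sqrt s\big)\le2e^{-s}.\tag{12}$$

### C.1 Proof of Lemma 2.2

Write $p'\sim\mathrm{Dirichlet}(\sigma p)$ as a normalized vector of independent gamma variables. Normalizing a vector at most doubles its distance from a unit vector. So (12) gives, uniformly in $p$,
$$\mathbb P\big(\mathrm{hel}^2(p',p)>36qs/\sigma\big)\le2qe^{-s}.$$
Take a union bound over the $q^\ell$ rows at each depth $\ell\ge1$. It shows that
$$\sup_{\ell\ge1}\ \max_{w\in V^\ell}\ e^{a\ell}\,\mathrm{hel}^2(\pi_w,\pi_{w^{\ell-1}})/\ell$$
has an exponential tail. Summing increments along a branch proves part 1.

For part 2, the first $\ell_0$ levels have a positive joint density. Given them, the same union bound shows that, with probability at least $1/2$, every deeper row is within $O(\sqrt{\ell_0}\,e^{-a\ell_0/2})$ of its ancestor at depth $\ell_0$. Take $\ell_0$ large.

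For part 3, it suffices to consider sequences along which the first entry of the parent converges to some $p\in(0,1)$. Multiply the subsequent increments along the branch by $e^{a\ell/2}$. By the central limit theorem for beta variables, the first $n$ of them converge jointly to independent centered Gaussians with variances $p(1-p)e^{-ai}/\eta$, for $0\le i<n$. The remaining martingale increments have total variance $O(e^{-an})$. The sum therefore converges to a nondegenerate Gaussian, which proves the claim. ∎

### C.2 Proof of Lemma 3.4

Fix $w\in V^\ell$ and a token $m$. After each occurrence of $w$, the conditional probability of $m$ lies between two numbers $p_-$ and $p_+$. By (2), their square roots are within $B\sqrt{\ell+1}\,e^{-a\ell/2}$ of $\sqrt{\pi_w(m)}$.

The count of $m$ after the first $n$ occurrences is stochastically between $\mathrm{Bin}(n,p_-)$ and $\mathrm{Bin}(n,p_+)$. Apply (12) with $s=C\log T$, and take a union bound over the polynomially many triples $(w,m,n)$. Together with (2), this proves the first claim.

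For the second claim, and $k<t\le T+1$, let $n_t$ count the keys in $[k+1,t)$ preceded by $w$. Put
$$\chi_t=\frac{\mathbb I\{w\text{ precedes }t\}}{1+n_t}.$$
By stationarity, $\mathbb E\chi_t$ is nonincreasing in $t$. Also $\sum_{t\le T}\chi_t\le1+\log T$. Hence $\mathbb E\chi_{T+1}\le(1+\log T)/(T-k)$. ∎

## D Proofs for Soft Context Matching

### D.1 Proof of Theorem 4.1

**Construction.** Take $k=\lceil(\log T)/a\rceil$. Give head $i$ the weights $\beta_r=\beta\,\mathbb I\{r\le L_i\}$ and the BOS score $L_i\beta+\log\alpha_i$. Use one-hot values for the $q$ successor tokens and for BOS. As $\beta\to\infty$,
$$o_i\to\frac{(N_{u^{L_i}}(\cdot),\ \alpha_i)}{N_{u^{L_i}}+\alpha_i}.$$
The readout $\hat p_i=o_i(\cdot)+o_i(\mathrm{BOS})\,\hat p_{i-1}$ has $K=1$ and yields (11). Choose finite $\beta=\beta(T)\to\infty$ so large that all log-probabilities are within $1/T$ of their limits.

**Upper bound on the loss.** On the event of Lemma 3.4, convexity shows that $e_i=\mathrm{hel}^2(g(\cdot\mid u),\hat p_i)$ satisfies
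$$e_i\le Pe^{-aL_i}+\frac{P+\alpha_ie_{i-1}}{N_{u^{L_i}}+\alpha_i}.$$
Since $e_0\le2\le P$ and $\alpha_ie^{-aL_{i-1}}=1$, induction gives
$$e_H\le Pe^{-aL_H}+\sum_{i=1}^H\frac{2P}{N_{u^{L_i}}+\alpha_i}.$$
The entries of $\hat p_H$ are at least $q^{-1}(T+1)^{-H}$. By (10) and the second claim of Lemma 3.4,
$$\mathcal R_T\le C(1+B^2)\log^3T\,\Big[e^{-aL_H}+\sum_{i=1}^H\sum_{w\in V^{L_i}}\min\Big(\mu(w)e^{-aL_{i-1}},\frac1T\Big)\Big],\tag{13}$$
where $C$ depends only on $H,a,q$. The inequality $\min(s,t)\le s^{1-\theta}t^\theta$ now gives $\gamma(f)\ge\Gamma(\mathbf z)$.

**Lower bound on the loss.** Fix $M$ and $0<\rho\le1/4$, and take $\delta$ small in terms of them. Define the *effective order* of a head as the largest $L\le(\log T)/a$ such that fewer than $d$ of $\beta_1,\dots,\beta_L$ are at most $1/\delta$. Here $\beta_r=0$ for $r>k$. Sort the effective orders as $L_1\le\dots\le L_H$. Pass to lengths along which $L_i/\log T\to z_i$ for every $i$.

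First we rule out positive offsets. Let $\rho<ay\le2$. At an offset $j\ge1$, index $r$ can be pinned only if $u_r$ equals a token determined by $u_{j+r}$. Reveal a tilted query from its oldest token to its newest. Each index is then unpinned with conditional probability at least $c_0$. By a Chernoff bound and a union bound over $j<k$, with probability tending to one no positive offset is aligned.

Now fix $i$ with $z_{i-1}<1/a$. Take the tilt with $L=L_i$, and rational $\theta,y$ such that
$$2\ge ay>\max\big(az_{i-1},\ 1-z_i\Lambda'(\theta)\big)+2\rho.$$
For the heads $1,\dots,i-1$, offset zero is not aligned, by maximality of their effective orders.

For the other heads, take $D=[1,L_i]$. A window with fewer than $d$ penalized tokens on $D$ differs from $u^{L_i}$ in fewer than $2d$ places. So the left side of (7) is at most $T^{1+\epsilon(\delta)}\mu(u^{L_i})$, and (5) implies (7). Proposition 3.3 and Lemma 3.2 give $\gamma(f)\le ay+z_iI(\theta)$.

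At a maximizer $\theta$ in the definition of $\psi(z_{i-1},z_i)$, the first-order conditions give
$$\psi(z_{i-1},z_i)=\max\big(az_{i-1},\ 1-z_i\Lambda'(\theta)\big)+z_iI(\theta).$$
This identity also holds when $\theta$ is $0$ or $1$. Rational approximation yields $\gamma(f)\le\psi(z_{i-1},z_i)+2\rho$.

If $z_H<1/a$, take $L=0$ and $ay$ slightly above $az_H+2\rho$. No offset is aligned, so $\gamma(f)\le az_H+2\rho$. The terms of $\Gamma$ not yet covered are at least $1\ge\psi(0,z_1)$, so they can be ignored. Thus $\gamma(f)\le\Gamma(\mathbf z)+2\rho$ almost surely on $\Omega_M$.

Let $M\to\infty$ with $\rho=1/M$, and take a limit point of these deterministic ladders. Continuity of $\Gamma$ proves part 2.

For the constructed circuit, the effective orders are within $d$ of its $L_i$. The ladder obtained is therefore its own, which completes part 1. ∎

### D.2 Proof of Corollary 4.2

**Strict gap.** Let $z_*=Y(\gamma_*)$. Taking $\theta=\gamma_*$ gives
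$$\psi(z,z')\ge\gamma_*-(z'-z)\Lambda(\gamma_*).\tag{14}$$
By the first-order condition, $\psi(z,z)=\gamma_*$ exactly when $z=z_*$. By (6), $az_*<\gamma_*$.

Consider any ladder. If $z_H\le z_*$, then $\Gamma\le az_*<\gamma_*$. Otherwise $z_{i-1}\le z_*<z_i$ for some $i$, and $\Gamma\le\psi(z_*,z_i)<\gamma_*$. By compactness, $\gamma_H<\gamma_*$.

**Strict monotonicity.** For $0<\gamma<\gamma_*$, let $\varphi_\gamma(z)$ be the largest $z'\le1/a$ with $\psi(z,z')\ge\gamma$. Monotonicity of $\psi$ shows that $\gamma_H\ge\gamma$ if and only if the orbit of $0$ under $\varphi_\gamma$ reaches $\gamma/a$ within $H$ steps. For $az<\gamma$,
$$\varphi_\gamma(z)=\min\Big\{\frac1a,\ \max_{0<\theta\le1}\frac{(1-\theta)az+\theta-\gamma}{\Lambda(\theta)}\Big\},$$
which is jointly continuous in $(z,\gamma)$.

Raise $\gamma$ slightly above $\gamma_H$. By continuity, the first $H$ steps fall short of $\gamma/a$ by an arbitrarily small amount. By (14), one more step gains a fixed amount or reaches $1/a$. Hence $\gamma_{H+1}>\gamma_H$.

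**Asymptotics.** Near $(z_*,z_*)$ the maximizer is interior, so $\psi$ is smooth there. Differentiation gives $\partial_2\psi(z_*,z_*)=-\Lambda(\gamma_*)$ and
$$\psi(z,z)=\gamma_*+\tfrac12\chi\,(z-z_*)^2+O(|z-z_*|^3),\qquad\chi=\frac1{z_*^3\,\Lambda''(\gamma_*)}.$$

Let $\Delta=\gamma_*-\gamma\downarrow0$, and fix a small $\varepsilon>0$. Outside the $\varepsilon$-neighbourhood of $z_*$, steps are bounded below, so the orbit spends $O_\varepsilon(1)$ steps there. Inside it,
$$\varphi_\gamma(z)-z=(1+O(\varepsilon))\,\sigma(z),\qquad\sigma(z)=\frac{\Delta+\chi(z-z_*)^2/2}{\Lambda(\gamma_*)}.$$
Since $\sigma'=O(\varepsilon)$, each such step contributes $1+O(\varepsilon)$ to $\int dz/\sigma$. Letting $\Delta\to0$ and then $\varepsilon\to0$, the number of steps is asymptotic to
$$\int_{\mathbb R}\frac{dz}{\sigma(z)}=\pi\Lambda(\gamma_*)\sqrt{\frac2{\chi\Delta}}.$$
Inverting this relation proves the limit. ∎

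### D.3 Proof of Corollary 4.3

Suppose $f$ has population exponent at least $\gamma$. By Markov's inequality and the Borel–Cantelli lemma, its restriction to the lengths $T=2^n$ has exponent at least $\gamma$ on almost every task. Theorems 3.1 and 4.1 apply to this restriction.

*Part 1.* Take $H=1$ and $z_1=1/(a+\log q)$. The bracket in (13) is at most $e^{-aL_1}+q^{L_1}/T=O(T^{-\bar\gamma})$, and $B^2$ is integrable. So $\bar\gamma$ is attained. Conversely, by Lemma 2.2(2), with positive probability $\Lambda$ is arbitrarily close to $\theta\mapsto\theta\log q$ on $[0,1]$. On such tasks $\gamma_*$ is arbitrarily close to $\bar\gamma$. By Theorem 3.1(1), no predictor has a larger population exponent.

*Part 2.* Theorem 4.1 gives a fixed $z_1$ with $\Gamma(z_1)\ge\bar\gamma$ almost surely. The nearly uniform tasks force
$$\min\big(az_1,\ 1-z_1\log q\big)\ge\bar\gamma,$$
so $z_1=1/(a+\log q)$. Hence $\gamma(f)\le az_1=\bar\gamma$ on almost every task. Strict convexity gives $\Lambda(\bar\gamma)<\bar\gamma\log q=a(1-\bar\gamma)$, and therefore $\bar\gamma<\gamma_*$.

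*Part 3.* Let $\mathcal E_M$ be the part of $\Omega_M$ on which the constant in Theorem 3.1(2) is at least $1/M$. Its probability tends to one as $M\to\infty$. Condition on $\mathcal E_M$, and let $\gamma_{\min}$ be the essential infimum of $\gamma_*$ there.

The bound for the gated head is uniform on $\Omega_M$, so the Bayes population exponent is at least $\gamma_{\min}$. By Theorem 3.1(2), every $H$-head circuit has population exponent at most $\gamma_{\min}-1/(MH^2)$. ∎
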